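# Teaching Versus Classifying in Cooperative Inverse Decision Theory for Linear Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative inverse decision theory (CIDT) suggests that an expert with uncertain preferences should sometimes teach differently than she classifies. We determine what this gains for linear metrics in $\mathbb R^d$. Each label comes from a fresh draw of an arbitrary preference distribution, and the machine may present a case in any direction. It must find a *consensus rule*: a linear rule whose decision on every case is acceptable, up to a tolerance $\delta$, to an $\alpha$ fraction of preferences. No level above $1/d$ can be guaranteed.

For fixed $d\ge3$ and $0<\alpha<1/(2d)$, there are three regimes. Honest classification needs $\delta^{-(d-1)}$ labels, up to a logarithmic factor, however the cases are chosen. If one case is known on which all preferences agree by a fixed small margin, it needs $\Theta(\log^3(1/\delta))$ labels. If experts may deviate on near-ties of any fixed width, $\Theta(\log(1/\delta))$ labels are necessary and sufficient, and random cases suffice. The last two upper bounds are polynomial in $d$. Given the known case and $\alpha\le 1/(80d^2)$, we also find the full trade-off: deviating on ties of width $\Delta\ge\delta$ gives $\Theta(\log(1/\delta)+\log^3(1/\Delta))$.

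## 1 INTRODUCTION

Inverse decision theory recovers a performance metric from an expert's decisions [Laidlaw and Russell, 2021]. Its cooperative version, CIDT, lets a machine choose the cases and lets the expert answer in whatever way best conveys her preferences [Robertson et al., 2023]. That work models noisy and conflicting experts as having *uncertain preferences*, meaning a decision threshold that is redrawn for each label. It reports an exponential gain from cooperation. It also suggests that uncertainty can open a "description-experience gap," in which the best demonstrations differ from the expert's own decisions.

The gain proved there comes from bisection against an expert who answers honestly. With one threshold this cannot be improved in order, because honest labels already locate an approximate median of any distribution at a geometric rate [Karp and Kleinberg, 2007]. Two questions therefore remain. Does fast elicitation of uncertain preferences survive when a metric has several parameters? Does teaching ever beat active learning from honest labels?

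We answer both for linear metrics. The contributions, summarized in Table 1, are the following.

1. **Teaching can be exponentially better than classifying.** With honest labels, exhaustive search over cases is optimal up to a logarithmic factor. Yet $\mathrm{poly}(d)\log(1/\delta)$ labels on random cases suffice if experts use their near-ties to send one simple bit.
2. **One agreed case changes the rate.** Given a known case on which all experts agree, honest labels yield a consensus rule at cost $\mathrm{poly}(d)\log^3(1/\delta)$, with no other assumption on the population. The exponent $3$ is exact for every $d\ge3$.
3. **The value of the description-experience gap.** Given such a case, and at consensus levels up to $1/(80d^2)$, we determine the order of the label complexity for every size of the gap.

| Expert behavior | No agreed case known | One agreed case known |
|---|---|---|
| Classifies honestly | $\delta^{-(d-1)}$, up to a factor $\log(1/\delta)$ | $\Theta(\log^3(1/\delta))$ |
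| Teaches on near-ties of fixed width | $\Theta(\log(1/\delta))$ | $\Theta(\log(1/\delta))$ |

Table 1: Minimax number of labels as $\delta\to0$, for fixed $d\ge3$ and $0<\alpha<1/(2d)$. See Theorem 4.3.

## 2 RELATED WORK

A single fixed linear metric can be elicited with logarithmically many comparisons [Hiranandani et al., 2019], and recent work treats practical and noisy versions [Zilberstein et al., 2026]. Groups can be handled when each member can be questioned repeatedly [Choo et al., 2026]. Under uncertain preferences a draw is never seen twice. The distinction between demonstrating and acting comes from cooperative inverse reinforcement learning [Hadfield-Menell et al., 2016] and from studies of human teaching [Ho et al., 2016].

Our honest model is the random coefficients model of binary choice. There, support in a hemisphere is the standard condition for identification [Ichimura and Thompson, 1998], and density estimates require smoothness [Gautier and Kitamura, 2013]. The closest recent work is [Ge et al., 2026]. It shows that one comparison per voter identifies the mean preference but not the second moment, while two comparisons identify both. Our teaching bit is a product of two comparisons, in the same spirit. Our lower bounds are of a different kind, since consensus rules *are* identifiable from single honest labels. Also, estimating moments in fixed coordinates resolves a scale $\delta$ only at cost polynomial in $1/\delta$.

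Consensus rules are centerpoints [Rado, 1946], the supermajority analogue of the median voter [Black, 1948, Greenberg, 1979]. [Cherapanamjeri, 2024] computes points of depth $\Omega(1/d)$ from fully observed data by using radial isotropic position [Tyler, 1987, Forster, 2002]. We borrow that idea, and we reach the position by a standard descent on matrices [Bürgisser et al., 2019]. Our estimate of a mean from signs is also standard [Plan and Vershynin, 2013]. Our first lower bound hides a direction by matching moments, as in [Diakonikolas et al., 2017]. To our knowledge, the computation of this position from one honest label per draw is new, as are the rates in Table 1 and the trade-off with the gap.

## 3 LEARNING LINEAR METRICS FROM CONFLICTING DECISIONS

A *preference* is a unit vector $w\in\mathbb R^d$, where $d\ge2$. A *case* is a unit vector $x$ that records the difference in expected outcomes between two actions. Any nonzero vector used as a case is first normalized. The decision of $w$ on $x$ is $\operatorname{sgn}\langle w,x\rangle$, with $\operatorname{sgn}0=1$. Uncertain preferences are a Borel probability measure $\nu$ on the unit sphere. Throughout, $0<\delta\le1/2$ and $0<\alpha<1$. For matrices, $\|\cdot\|$ is the operator norm.

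For example, $x$ may be the difference between two confusion matrices. The threshold model of [Robertson et al., 2023] is the case $d=2$: threshold $\tau$ gives $w\propto(1,\tau)$, and likelihood $p$ gives $x\propto(p,-1)$.

### 3.1 Consensus Rules

The median threshold is never overruled by a strict majority. We ask for the corresponding property on every case, so that the guarantee survives any shift in the distribution of cases.

**Definition 3.1.** A unit vector $c$ is an *$(\alpha,\delta)$-consensus* for $\nu$ if every case $x$ with $\langle c,x\rangle\ge0$ satisfies
$$\nu\{w:\langle w,x\rangle\ge-\delta\}\ge\alpha .$$

Negative decisions are covered by applying the definition to $-x$. The next lemma collects elementary facts about this goal.

**Lemma 3.2.** *(i) Every $\nu$ has a $(1/(d+1),0)$-consensus. (ii) If $\alpha>1/d$ and $\delta<1/d$, some $\nu$ has no $(\alpha,\delta)$-consensus. (iii) If $\nu\{w^*\}>1-\alpha$, every $(\alpha,\delta)$-consensus is within angle $\arcsin\delta$ of $w^*$.*

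### 3.2 How Two Moments Certify a Consensus

A consensus must satisfy a continuum of constraints. In suitable coordinates, two moments certify all of them.

**Lemma 3.3.** *Let $v$ be a random unit vector with $\|\mathbb E vv^\top-I/d\|\le\epsilon$, and let $\|\hat m-\mathbb Ev\|\le\epsilon$. For every unit $u$ with $\langle\hat m,u\rangle\ge0$ and every $\gamma\ge0$,*
$$\mathbb P(\langle v,u\rangle>\gamma)\ge\frac1{2d}-\epsilon-\gamma .$$

To make such coordinates exist for every $\nu$, we perturb the preferences. Let $\Xi$ have independent entries uniform on $[-1/d,1/d]$, so that $\|\Xi\|\le1$. For $w\sim\nu$ and an invertible matrix $A$, put
$$\tilde w=(I+\delta\Xi)w,\qquad v=\frac{A\tilde w}{\|A\tilde w\|},\qquad m(A)=\mathbb Ev,\qquad M(A)=\mathbb Evv^\top. \tag{1}$$
The machine applies the perturbation to the cases it shows. Indeed, the vector
$$x(g)=(I+\delta\Xi)^\top A^\top g \tag{2}$$
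satisfies $\langle w,x(g)\rangle=\langle A\tilde w,g\rangle$.

**Algorithm 1: Consensus by rescaling**

> **Input:** tolerance $\delta$, slack $\epsilon\in(0,1/(2d))$, estimators for $m(\cdot)$ and $M(\cdot)$.
>
> 1. Set $\zeta=\epsilon/10$, $\lambda=\log(d^2/\delta)$, $T=\lceil12\lambda/\zeta^2\rceil$ and $A_0=I$.
> 2. For $t=0,\dots,T-1$:
>    - If $\|A_t\|>e^{70\lambda}$, abort with arbitrary output.
>    - Estimate $M(A_t)$, and let $\hat G_t$ be the traceless symmetric part of the estimate.
>    - Set $A_{t+1}=\exp(-\hat G_t/2)A_t$.
> 3. Choose $A$ uniformly from $A_0,\dots,A_{T-1}$ and compute an estimate $\hat m$ of $m(A)$.
>
> **Output:** $A$, $\hat m$, and the unit vector $c\propto A^{-1}\hat m$ (any unit vector if $\hat m=0$).

Call the estimators *adequate* if both have mean squared error at most $\zeta^2$, conditionally on the past, whenever $\det A=1$ and $\|A\|\le e^{70\lambda}$. Errors are measured in the Euclidean and Frobenius norms.

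**Lemma 3.4.** *With adequate estimators, the following holds with probability at least $0.87$. The output of Algorithm 1 satisfies the hypotheses of Lemma 3.3, with $v$ as in (1), and $c$ is a $(\frac1{2d}-\epsilon,\delta)$-consensus.*

The algorithm makes $O(\log(1/\delta))$ updates. What remains is the cost of estimating the second moment, and this is where teaching matters.

## 4 THE VALUE OF TEACHING

### 4.1 The Framework

A machine $R$ and an expert $H$ agree on a joint policy. In each of $n$ rounds, $R$ shows a case $x_t$, a fresh $w_t\sim\nu$ is revealed to $H$ alone, and $H$ returns a label $y_t\in\{\pm1\}$. The random choices of $R$ are public. Finally, $R$ outputs a rule $c$. As in [Robertson et al., 2023], we measure the gap by the size of the region in which demonstrations may differ from decisions.

**Definition 4.1.** A policy has *gap* $\Delta\in[0,1]$ if $y_t=\operatorname{sgn}\langle w_t,x_t\rangle$ whenever $|\langle w_t,x_t\rangle|\ge\Delta$. The remaining rounds are *near-ties*. A policy with gap $0$ is *honest*.

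In our upper bounds, $H$ uses only her current draw and public information, so each label may come from a different person. Our lower bounds hold even if $H$ knows $\nu$ and remembers all earlier draws.

**Definition 4.2.** The distribution $\nu$ is *$\kappa$-anchored* if a known case $x^\circ$ satisfies $\langle w,x^\circ\rangle\ge\kappa>0$ almost surely.

The threshold model is anchored. So is any population with nonnegative weights, with $\kappa=1/\sqrt d$.

Let $n(\delta,\Delta)$ be the least $n$ for which a policy with gap $\Delta$ returns an $(\alpha,\delta)$-consensus with probability at least $2/3$, for every $\nu$. Define $n_\kappa(\delta,\Delta)$ in the same way for $\kappa$-anchored $\nu$.

**Theorem 4.3.** *Fix $d\ge3$, $0<\alpha<1/(2d)$, $0<\kappa\le1/5$ and $0<\Delta\le1$. As $\delta\to0$:*

- *(a) $n(\delta,0)=\Omega(\delta^{-(d-1)})$ and $n(\delta,0)=O(\delta^{-(d-1)}\log(1/\delta))$;*
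- *(b) $n_\kappa(\delta,0)=\Theta(\log^3(1/\delta))$;*
- *(c) $n(\delta,\Delta)$ and $n_\kappa(\delta,\Delta)$ are both $\Theta(\log(1/\delta))$.*

Thus the best tolerance after $n$ labels is about $n^{-1/(d-1)}$, $e^{-\Theta(n^{1/3})}$ or $e^{-\Theta(n)}$, respectively. The theorem follows from Theorems 4.4 to 4.7, with $\epsilon=\frac1{2d}-\alpha$. All proofs are in the appendix.

### 4.2 Honest Classification

#### 4.2.1 Without an Anchor

**Theorem 4.4.** *For every $d\ge2$,*
$$n(\delta,0)\ge\frac16\Big(\frac{\alpha}{8d^2\delta}\Big)^{d-1}.$$
*This holds even for populations that have a $(\frac12-\frac\alpha4,0)$-consensus. For fixed $d$ and $\alpha<1/(d+1)$, a nonadaptive honest policy succeeds with $O(\delta^{-(d-1)}\log(1/\delta))$ labels.*

The hard population is nearly unanimous on one hidden case. Outside two tiny caps, around that case and its negation, its labels are exactly fair coins. Choosing cases adaptively therefore gains at most a logarithmic factor.

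#### 4.2.2 With an Anchor

Adding a multiple of $x^\circ$ to a case lets the machine compare $|\langle w,x\rangle|$ with a multiple of $\langle w,x^\circ\rangle$. The difficulty is that (1) divides each draw by its own unknown norm. A logarithm removes this normalization. For a standard Gaussian vector $g$ and any $a\neq0$,
$$\mathbb E\big[(gg^\top-I)\log|\langle a,g\rangle|\big]=aa^\top/\|a\|^2. \tag{3}$$

This suggests the following estimator. Set $\Lambda=70d\lambda+\log(2/\kappa)+\log(16d^2/\zeta^2)$. Independently draw $g$, $\Xi$, a fair sign $\chi$, and $s$ uniform on $[-\Lambda,\Lambda]$. Show the case $x(g)+\chi e^sx^\circ$, receive the label $y$, and record
$$-2\Lambda\,\chi\,y\,(gg^\top-I). \tag{4}$$
An average of such matrices estimates $M(A)$.

**Theorem 4.5.** *Let $d\ge2$, $0<\epsilon<1/(2d)$, and let $\nu$ be $\kappa$-anchored. Algorithm 1 can be run on*
$$O\Big(\frac{d^4}{\epsilon^4}\log^3\frac{d}{\kappa\epsilon\delta}\Big)$$
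*honest labels so that it returns a $(\frac1{2d}-\epsilon,\delta)$-consensus with probability at least $0.87$. It uses $O(1)$ operations on $d\times d$ matrices per label.*

Two of the three logarithms come from guessing the scale $s$. They cannot be avoided, even if a very small gap is allowed.

**Theorem 4.6.** *Let $d\ge3$, $\kappa\le1/5$ and $\eta=\max(\delta,\Delta)$. There are an absolute constant $c_0>0$ and $\eta_0=\eta_0(\alpha,d)>0$ such that, whenever $\eta\le\eta_0$,*
$$n_\kappa(\delta,\Delta)\ge c_0\,\alpha\log^3(1/\eta).$$

The hard population lies on a very flat V and is spread over $L\asymp\log(1/\eta)$ scales. To learn which way the V opens, the machine must find $\Omega(L)$ digits of its slope. Each digit costs $\Omega(L^2)$ labels, and these costs add.

### 4.3 Teaching on Near-Ties

The machine shows a uniformly random case $x$ and displays two reference cases $x(g)$ and $x(g')$. Here $g,g'$ are independent Gaussian vectors, and both references use the same $\Xi$. The expert follows one instruction:

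> Classify $x$ as usual, unless it is a near-tie. In that event, answer $+1$ if you would decide the two reference cases alike, and $-1$ otherwise.

To estimate the mean, a single reference is displayed, and on a near-tie the expert reports her decision on it.

**Theorem 4.7.** *Let $d\ge2$, $\Delta>0$ and $0<\epsilon<1/(2d)$. For every $\nu$, this policy has gap $\Delta$, and Algorithm 1 returns a $(\frac1{2d}-\epsilon,\delta)$-consensus with probability at least $0.87$ from*
$$O\Big(\frac{d^2}{\Delta^2\epsilon^4}\log\frac d\delta\Big)$$
*labels. Conversely, for $\kappa\le1/5$ and every gap, $n_\kappa(\delta,\Delta)=\Omega(\log(1/\delta))$ as $\delta\to0$.*

For instance, take $\alpha=1/(4d)$, $\delta=1/(64d^3)$ and a fixed gap. Teaching then needs $O(d^6\log d)$ labels, while every honest policy needs at least $2^{d-1}/6$.

### 4.4 How Large a Description-Experience Gap Is Needed

For anchored populations we can interpolate between honesty and teaching, at a smaller consensus level.

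**Theorem 4.8.** *Fix $d\ge3$, $0<\kappa\le1/5$ and $0<\alpha\le1/(80d^2)$. As $\delta\to0$, uniformly over $\Delta\in[0,1]$,*
$$n_\kappa(\delta,\Delta)=\Theta\Big(\log\frac1\delta+\log^3\frac1{\max(\delta,\Delta)}\Big).$$

In this setting, geometric convergence is possible exactly when $\log(1/\Delta)=O(\log^{1/3}(1/\delta))$. The gap may vanish, but a gap that is polynomially small in $\delta$ gains only a constant factor.

## 5 LIMITATIONS

Our fast algorithms reach consensus levels below $1/(2d)$, which is within a factor of two of the best universal level. We do not determine the honest anchored rate above that level, and Theorem 4.8 needs a smaller level still. The polynomial factors in $d$ are not optimized.

The honest algorithms need cases in every direction. A restricted pool of cases requires a separate analysis. Our lower bounds rely on the requirement that the rule be acceptable on every case, and do not apply to average performance under a known distribution of cases.

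Finally, the teaching policies assume that experts share the machine's goal and can recognize near-ties. We report no experiments.

## 6 CONCLUSIONS

For one threshold, active learning from honest labels already achieves the optimal order of convergence. For uncertain linear preferences in three or more dimensions, it does not. Without an agreed case, honest labels are hardly better than exhaustive search, and with one they cost $\log^3(1/\delta)$. Teaching on near-ties restores the geometric rate. This gives a quantitative form to the suggestion that uncertain preferences make teaching differ from classifying.

## A PROOFS

### A.1 Proof of Lemma 3.2

(i) The set $\mathcal U=\{x\in\mathbb R^d:\nu(\langle w,x\rangle\le0)<1/(d+1)\}$ is open. Suppose its convex hull contains $0$. By Carathéodory's theorem, $0$ is a convex combination of at most $d+1$ points $x_i\in\mathcal U$. Every $w$ then has $\langle w,x_i\rangle\le0$ for some $i$, which contradicts the union bound.

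Hence some unit $c$ has $\langle c,x\rangle>0$ throughout $\mathcal U$. If $\langle c,x\rangle\ge0$, then $-x\notin\mathcal U$, which is the required inequality.

(ii) Let $\nu$ be uniform on the standard basis. Given $c$, choose $i$ maximizing $c_i$ and take $x\propto de_i-\mathbf 1$. Then $\langle c,x\rangle\ge0$, while $x_j<-1/d$ for all $j\ne i$.

(iii) Let $\theta>\arcsin\delta$ be the angle between $c$ and $w^*$. If $\theta\ge\pi/2$, take $x=-w^*$. Otherwise take the unit $x\perp c$ in their span with $\langle w^*,x\rangle=-\sin\theta$. In both cases $\langle c,x\rangle\ge0$ and $\langle w^*,x\rangle<-\delta$, so $c$ is not a consensus. □

### A.2 Proof of Lemma 3.3

Put $Y=\langle v,u\rangle\in[-1,1]$. Then $\mathbb EY\ge-\epsilon$ and $\mathbb EY^2\ge1/d-\epsilon$. Take expectations in the pointwise inequality $(Y+Y^2)/2\le\mathbb I(Y>\gamma)+\gamma$. □

### A.3 Proof of Lemma 3.4

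Since each $\hat G_t$ is traceless, $\det A_t=1$ and so $\|A_t\|\ge1$. Define $\Phi(A)=\mathbb E\log\|A\tilde w\|$. We have $\lambda>1$ and $\frac12\le\|\tilde w\|\le\frac32$, so $\Phi(I)\le\lambda$.

**A lower bound on $\Phi$.** For unit $x$ and $w$, some $|x_iw_j|$ is at least $1/d$. Conditioning on all entries of $\Xi$ except $\Xi_{ij}$ gives
$$\mathbb P(|\langle\tilde w,x\rangle|\le r)\le d^2r/\delta=e^\lambda r .$$
Hence $\mathbb E\log|\langle\tilde w,x\rangle|\ge-\lambda-1$. Taking $x$ to be a top right singular vector of $A$ yields
$$\Phi(A)\ge\log\|A\|-2\lambda. \tag{5}$$

**One update.** Let $Z$ be symmetric and let $v$ be a unit vector. Hoeffding's lemma, applied to the spectral measure of $Z$ at $v$, gives
$$\log\|e^{-Z}v\|=\tfrac12\log\langle v,e^{-2Z}v\rangle\le-\langle v,Zv\rangle+\|Z\|^2 .$$
Put $G_t=M(A_t)-I/d$ and take $Z=\hat G_t/2$. Averaging over $v$ gives
$$\Phi(A_{t+1})-\Phi(A_t)\le-\tfrac12\langle\hat G_t,G_t\rangle+\tfrac14\|\hat G_t\|_F^2=\tfrac14\big(\|\hat G_t-G_t\|_F^2-\|G_t\|_F^2\big).$$

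**Summation.** Let $T'\le T$ be the number of updates performed, and let $E=\sum_{t<T'}\|\hat G_t-G_t\|_F^2$. Taking the traceless symmetric part is an orthogonal projection. Adequacy therefore gives $\mathbb EE\le T\zeta^2\le13\lambda$. Summing the updates and using (5), for all $t\le T'$,
$$\log\|A_t\|+\tfrac14\sum_{s<t}\|G_s\|_F^2\le3\lambda+E/4 .$$

The right side has mean less than $7\lambda$, so the algorithm aborts with probability at most $0.1$. Also,
$$\mathbb E\sum_{t<T'}\|G_t\|_F^2\le12\lambda+T\zeta^2\le2T\zeta^2 .$$
The probability of not aborting and then selecting an iterate with $\|G_t\|_F>\epsilon$ is thus at most $2\zeta^2/\epsilon^2=0.02$. The event $\|\hat m-m(A)\|>\epsilon$ adds at most $0.01$.

Outside these events Lemma 3.3 applies. Given a case with $\langle c,x\rangle\ge0$, take the unit vector $u\propto A^{-\top}x$. Then $\langle\hat m,u\rangle\ge0$. Moreover, $\langle v,u\rangle>0$ implies $\langle\tilde w,x\rangle>0$, and hence $\langle w,x\rangle>-\delta$. Lemma 3.3 with $\gamma=0$ finishes the proof. □

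### A.4 Proof of Theorem 4.4

**A lopsided variable with vanishing odd moments.** Let $k=\lceil d/2\rceil$ and $t_j=4kj/\alpha$ for $j=1,\dots,k$. Lagrange interpolation in the variable $t^2$ shows that every odd polynomial $P$ of degree at most $2k-1$ satisfies
$$P(1)=\sum_{j=1}^k\frac{\ell_j}{t_j}P(t_j),\qquad \ell_j=\prod_{i\ne j}\frac{t_i^2-1}{t_i^2-t_j^2}.$$
The coefficients are bounded:
$$|\ell_j|\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le2 .$$

Put weight $1$ at the point $1$, and weight $|\ell_j|/t_j$ at each point $-\operatorname{sgn}(\ell_j)t_j$. The latter weights sum to at most $\alpha/2$. Normalizing gives a random variable $S$ with
$$\mathbb P(S=1)\ge1-\alpha/2,\qquad|S|\le4d^2/\alpha,\qquad\mathbb EP(S)=0\ \text{ for all such }P .$$

**The population.** Fix a unit vector $u$. Let $Y\in u^\perp\cong\mathbb R^{d-1}$ consist of the first $d-1$ coordinates of a uniform point on the unit sphere of $\mathbb R^{2k+1}$, independent of $S$. Its projection on any unit vector of $u^\perp$ has density proportional to $(1-z^2)^{k-1}$. On $[-1,1]$, the distribution function of this projection is therefore $\frac12+P_0(z)$, where $P_0$ is an odd polynomial of degree $2k-1$.

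Let $\nu_u$ be the law of $w\propto2\delta Su+Y$. When $S=1$, we have $\langle w,u\rangle\ge2\delta/\sqrt{1+4\delta^2}>\delta$. Testing the case $-u$ shows that every $(\alpha,\delta)$-consensus has $\langle c,u\rangle>0$. By the symmetry of $Y$, the vector $u$ itself is a $(\frac12-\frac\alpha4,0)$-consensus.

Let $r=8d^2\delta/\alpha$, and let a case make an angle $\theta$ with $u$. If $\sin\theta\ge r$, then $|2\delta S\cot\theta|\le1$. The label is then positive with probability
$$\tfrac12+\mathbb EP_0(2\delta S\cot\theta)=\tfrac12 .$$

**The lower bound.** Draw $u$ uniformly. For a fixed case, $\sin\theta$ has density proportional to $s^{d-2}(1-s^2)^{-1/2}$ on $[0,1]$. The second factor is increasing, so $\mathbb P(\sin\theta<r)\le r^{d-1}$.

Couple the game with a run in which all labels are fair coins. The two agree until a case with $\sin\theta<r$ is shown. The coin run is independent of $u$, so it shows such a case with probability at most $nr^{d-1}$. Its output has $\langle c,u\rangle>0$ with probability $1/2$. Success therefore requires $\frac23\le\frac12+nr^{d-1}$.

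**The upper bound.** Let $\epsilon=\frac12(\frac1{d+1}-\alpha)$. Take a $\delta/2$-net of the sphere in geodesic distance, of size $O(\delta^{-(d-1)})$. With $O(\log(1/\delta))$ labels per point, estimate $\nu(\langle w,x'\rangle\ge0)$ within $\epsilon$ at all net points $x'$, with probability at least $2/3$. Call $x'$ *supported* if its estimate is at least $\alpha+\epsilon$.

Output any $c$ such that each case with $\langle c,x\rangle\ge0$ is within $\delta$ of a supported point. When the estimates are accurate, any such $c$ is an $(\alpha,\delta)$-consensus.

The rule $c^*$ from Lemma 3.2(i) qualifies. Given $x$ in its hemisphere, move $x$ a distance $\delta/2$ toward $c^*$, stopping at $c^*$ if it is reached. The nearest net point lies in that hemisphere, and so is supported. □

### A.5 Proof of Theorem 4.5

We construct adequate estimators and apply Lemma 3.4.

**The mean.** The honest label on $x(g)$ is $y=\operatorname{sgn}\langle v,g\rangle$. For a unit vector $v$,
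$$\mathbb E_g[g\operatorname{sgn}\langle v,g\rangle]=\sqrt{2/\pi}\;v. \tag{6}$$
Thus $\sqrt{\pi/2}\,yg$ is unbiased for $m(A)$, and $O(d/\zeta^2)$ labels suffice.

**The second moment.** To verify (3), rotate $a$ to the first axis. The term $\log\|a\|$ drops out because $\mathbb E(gg^\top-I)=0$. By independence, only the first diagonal entry can be nonzero. It equals $\mathbb E[(Z^2-1)\log|Z|]$ for a standard normal $Z$. Differentiating the normal density in the identity $\mathbb E\log|\sigma Z|=\log\sigma+\mathbb E\log|Z|$, at $\sigma=1$, shows that this entry is $1$.

Let
$$U=\log\frac{|\langle A\tilde w,g\rangle|}{\langle w,x^\circ\rangle},$$
and let $\bar U$ be $U$ clipped to $[-\Lambda,\Lambda]$. By (3), $\mathbb E[(gg^\top-I)U]=M(A)$.

The label in (4) is $y=\operatorname{sgn}(\langle A\tilde w,g\rangle+\chi e^s\langle w,x^\circ\rangle)$. Averaging $\chi y$ over $\chi$ gives $\mathbb I(U<s)$ for almost every $s$. Averaging next over $s$ gives $(\Lambda-\bar U)/(2\Lambda)$. Hence (4) has mean $\mathbb E[(gg^\top-I)\bar U]$.

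We now bound the bias. If $\det A=1$ and $\|A\|\le e^{70\lambda}$, all singular values of $A$ lie in $[e^{-70d\lambda},e^{70\lambda}]$. Therefore $U$ differs from $\log|Z|$ by at most $70d\lambda+\log(2/\kappa)$, where $Z=\langle v,g\rangle$ is standard normal. With $r=\log(16d^2/\zeta^2)$, this gives
$$|U-\bar U|\le\big(\big|\log|Z|\big|-r\big)_+ .$$
Since $\mathbb P(|\log|Z||>t)\le2e^{-t}$, we get $\mathbb E(U-\bar U)^2\le4e^{-r}$. Also, $\mathbb E\|gg^\top-I\|_F^2=d^2+d\le2d^2$. By Cauchy–Schwarz, the squared bias is at most $8d^2e^{-r}=\zeta^2/2$.

The mean squared Frobenius norm of (4) is at most $8\Lambda^2d^2$. An average of $\lceil16\Lambda^2d^2/\zeta^2\rceil$ independent copies is therefore adequate. Multiplying by $T=O(\lambda/\epsilon^2)$, and using $\Lambda=O(d\log\frac d{\kappa\epsilon\delta})$, gives the bound. □

### A.6 Proof of Theorem 4.6

Put $h=\eta^{1/6}$ and $L=\log(1/h)$. We take $\eta$ sufficiently small throughout. We may assume $n\le L^3$, so that $nh\to0$.

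**The population.** Draw a slope $\phi$ uniformly from $[0,1]$, and an independent fair sign $\sigma$. Given these, a preference is proportional to $W=(1,z,z'')$. Here $z''$ is uniform on $[-d^{-1/2},d^{-1/2}]^{d-3}$, and $z\in\mathbb R^2$ is drawn independently as follows.

- With probability $\alpha/2$, $z$ is uniform on the circle of radius $4$.
- Otherwise, $z=S(\chi,\ \chi\phi+\sigma h^4)$, where $\chi$ is a fair sign and $\log S$ is independently uniform on $[-L,0]$.

Since $\|W\|\le5$, the first basis vector is a $\frac15$-anchor.

Let $x_\phi\propto(0,-\phi,1,0,\dots,0)$. Every draw of the second kind has $\sigma\langle w,x_\phi\rangle\ge h^5/(5\sqrt2)>\delta$. Hence every $(\alpha,\delta)$-consensus satisfies
$$\sigma\langle c,x_\phi\rangle>0. \tag{7}$$

Write a case as $x=(x_0,x',x'')$ with $x'\in\mathbb R^2$. Put $a=x'/\|x'\|$, or $a=(1,0)$ if $x'=0$. Define
$$\rho=\rho(x,\phi)=|a_1+a_2\phi|\le\sqrt2 .$$
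This is $1$-Lipschitz in $\phi$. Call $x$ a *hit* if $\rho<h^2$.

**Step 1: success requires a hit.** Let $W^0$ be $W$ with the term $\sigma h^4$ removed. In the *flat game*, the same policy for $R$ receives the labels $\operatorname{sgn}\langle W^0,x\rangle$. Write $\mathbb P$ for its law. Couple it with the real game by using the same draws.

If $|\langle W^0,x\rangle|>2h^4$, then $\langle w,x\rangle$ has the same sign as $\langle W^0,x\rangle$, and its magnitude exceeds $h^4/5\ge\Delta$. The two labels then agree. For a case that is not a hit, $|\langle W^0,x\rangle|\le2h^4$ has probability $O_d(h)$, as three cases show.

- Suppose $\|x'\|\ge1/10$. For a draw of the second kind, the coefficient of $S$ has magnitude at least $h^2/10$, and $S$ has density at most $1/h$. This contributes at most $40h$. The circle contributes $O(h^2)$.
- If $\|x''\|\ge1/10$, then $\langle x'',z''\rangle$ has density $O(d)$. The probability is $O(dh^4)$.
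- Otherwise $|x_0|\ge0.98$, and the other terms total at most $1/2$. The probability is zero.

The flat game is independent of $\sigma$, so its output satisfies (7) with probability at most $1/2$. Success in the real game therefore requires
$$\mathbb P(\text{some case is a hit})\ge\tfrac16-O_d(nh)\ge\tfrac17. \tag{8}$$

**Step 2: one label.** For a fixed case, the law of the flat label depends on $\phi$ only through $\rho$. Denote it by $p(\rho)$. We claim that for $\rho,\rho'\in(0,\sqrt2]$,
$$\mathrm{KL}\big(p(\rho')\,\|\,p(\rho)\big)\le\frac{3}{\alpha L^2}\log^2\frac{\rho}{\rho'}. \tag{9}$$

This is trivial if $x'=0$. Otherwise, by convexity we may condition on $z''$. With $t=-(x_0+\langle x'',z''\rangle)/\|x'\|$ and a uniform angle $\theta$, the probability of a positive label is
$$(1-\tfrac\alpha2)\Pr(\chi S\rho\ge t)+\tfrac\alpha2\Pr(4\cos\theta\ge t).$$
This formula defines $p$ on all of $(0,\sqrt2]$. If $|t|\ge2$, it does not depend on $\rho$. If $|t|<2$, it lies in $[\alpha/6,1-\alpha/6]$ and is $1/(2L)$-Lipschitz in $\log\rho$. The Bernoulli inequality $\mathrm{KL}(p'\|p)\le(p'-p)^2/(p(1-p))$ proves (9).

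**Step 3: weights for each scale.** Let $B=3600^2$, $J=\lfloor L/\log B\rfloor$ and $r_j=B^{-j}$. Thus $r_j\ge h$ for $j\le J$. Let $I_j$ be the $B$-adic interval of length $r_j$ that contains $\phi$. For a case $x$, set
$$\mu_j=\inf_{\phi'\in I_j}\rho(x,\phi'),\qquad\rho_j=\max(r_j,\mu_j),\qquad\omega_j(x)=r_j/\rho_j .$$
Then $1\ge\omega_0\ge\omega_1\ge\dots\ge0$.

Fix $x$ and $I_j$, and let $\phi$ be uniform on $I_j$. For an absolute constant $C$, we claim that
$$\Pr(\rho\le t)\le\frac{4t}{r_j},\qquad\mathbb E\log^2\frac\rho{\rho_j}\le C\omega_j,\qquad\mathbb E\,\omega_{j+1}\le\frac9{\sqrt B}\,\omega_j. \tag{10}$$

The first bound is immediate when $|a_2|\ge1/2$. When $|a_2|<1/2$, we have $\rho>1/4$, so it holds as well. For the other two bounds there are two cases.

- If $\mu_j\ge r_j$, then $1\le\rho/\rho_j\le1+\omega_j$ and $\omega_{j+1}\le\omega_j/B$.
- If $\mu_j<r_j$, then $\omega_j=1$ and $\rho\le2r_j$. The first bound now implies the second. It also shows that $\rho\ge2r_j/\sqrt B$ except with probability $8/\sqrt B$. On that event $\mu_{j+1}\ge\rho-r_{j+1}\ge r_j/\sqrt B$, so $\omega_{j+1}\le1/\sqrt B$.

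**Step 4: each scale has its own cost.** Fix $j<J$. Let $K=c_1\alpha L^2\ge1$, where $c_1$ is a small absolute constant. Let $\tau$ be the first time at which $\sum_{t\le\tau}\omega_j(x_t)\ge K$, or $\tau=n$ if there is none. This sum is always at most $2K$.

Let $\mathbb Q$ be the law of the game with labels drawn from $p(\rho_j)$ in place of $p(\rho)$. These labels depend on $\phi$ only through $I_j$, and $\tau$ is determined by $I_j$ and the cases shown. So under $\mathbb Q$, given $I_j$, the public randomness and the transcript, $\phi$ is uniform on $I_j$.

Compare $\mathbb Q$ and $\mathbb P$ on $\phi$, the public randomness and the transcript up to time $\tau$. By the chain rule, (9) and (10), the divergence $\mathrm{KL}(\mathbb Q\|\mathbb P)$ on these data is at most
$$\frac{3C}{\alpha L^2}\,\mathbb E_{\mathbb Q}\sum_{t\le\tau}\omega_j(x_t)\le6Cc_1 .$$
Choose $c_1$ so that Pinsker's inequality bounds the total variation distance by $1/100$.

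By (10) and Markov's inequality,
$$\mathbb Q(\text{a hit by time }\tau)\le\frac{4nh^2}{r_j}\le\frac1{100},\qquad\mathbb Q\Big(\sum_{t\le\tau}\omega_{j+1}(x_t)\ge\frac K2\Big)\le\frac{36}{\sqrt B}=\frac1{100}.$$
The union of these two events has $\mathbb P$-probability at most $3/100$.

By (8), with $\mathbb P$-probability at least $1/10$, a hit occurs and neither event does. The hit then comes after $\tau$, so $\tau<n$ and $\sum_{t\le\tau}\omega_j(x_t)\ge K$. Since $\omega_j\ge\omega_{j+1}$ always,
$$\mathbb E_{\mathbb P}\sum_{t\le n}\big(\omega_j(x_t)-\omega_{j+1}(x_t)\big)\ge K/20 .$$

Finally, sum over $j<J$. The left side telescopes to at most $n$. Therefore $n\ge JK/20=\Omega(\alpha L^3)$. □

### A.7 Proof of Theorem 4.7

For a uniform case $x$, the probability $q=\Pr(|\langle w,x\rangle|<\Delta)$ does not depend on $w$, so $R$ knows it. Since $|x_1|\le|x_1|/\sqrt{x_1^2+x_2^2}$, we have $q\ge\frac2\pi\arcsin\Delta\ge2\Delta/\pi$.

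On a near-tie the expert sends $b=\operatorname{sgn}\langle v,g\rangle\operatorname{sgn}\langle v,g'\rangle$. Her honest labels average to zero under $x\mapsto-x$. Hence
$$\mathbb E[y\mid w,\Xi,g,g']=qb .$$
By (6), the matrix $\frac{\pi}{2q}\,y\,gg'^\top$ is unbiased for $M(A)$. Its mean squared Frobenius norm is $O(d^2/\Delta^2)$. With one reference case, $\sqrt{\pi/2}\,yg/q$ is likewise unbiased for $m(A)$. Averages of $O(d^2/(\Delta^2\zeta^2))$ copies are adequate, and Lemma 3.4 gives the upper bound.

For the converse, choose $N=\Omega(1/\delta)$ preferences in the anchored cap, with pairwise angles greater than $2\arcsin\delta$. Let $\nu$ be a point mass at a uniformly chosen one of them. By Lemma 3.2(iii), each output succeeds for at most one choice. Given the public randomness, there are at most $2^n$ possible outputs. Thus $2^n\ge2N/3$. □

### A.8 Proof of Theorem 4.8

The lower bound combines Theorems 4.6 and 4.7. If $\max(\delta,\Delta)>\eta_0$, the cubic term is bounded and Theorem 4.7 alone suffices.

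For the upper bound, use Theorem 4.5 if $\Delta\le\delta$. Otherwise, put $\epsilon=1/(20d)$ and $\zeta=\epsilon/10$. We show that honest labels either settle the problem or reveal a case on which many experts are nearly tied.

**The honest stage.** Run the algorithm of Theorem 4.5 with tolerance $\delta'=\epsilon\Delta/2$. This costs $O(1+\log^3(1/\Delta))$ labels and returns $A$, $\hat m$ and $c$. Let $x^*$ be a top right singular vector of $A$, and define
$$\mathcal N=\{w:|\langle w,x^*\rangle|<\Delta\},\qquad\mu=\nu(\mathcal N).$$

Suppose $R$ shows $x^*$ and, on a near-tie, $H$ sends $\chi b$. Here $\chi$ is a fresh public fair sign, and $b\in\{\pm1\}$ is any agreed function of her draw and the other public data. Averaging $\chi y$ over $\chi$ gives
$$\mathbb I(w\in\mathcal N)\,b. \tag{11}$$
Taking $b=1$, we obtain from $O((\epsilon\zeta)^{-2})$ labels an estimate with $|\hat\mu-\mu|\le\epsilon\zeta$, with probability at least $0.95$. Assume this event and the event of Lemma 3.4.

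**Case 1: $\hat\mu\le2\epsilon$.** Output $c$. Here $\mu\le3\epsilon$. Take a case with $\langle c,x\rangle\ge0$, and the unit vector $u\propto A^{-\top}x$. By Lemma 3.3, with probability at least $\frac1{2d}-5\epsilon=\frac1{4d}$, both $\langle v,u\rangle>\epsilon$ and $w\notin\mathcal N$.

On this event $\|A\tilde w\|\ge\|A\|(\Delta-\delta')\ge\|A\|\Delta/2$, so
$$\langle Aw,u\rangle>\epsilon\|A\|\Delta/2-\|A\|\delta'=0 .$$
Thus $\langle w,x\rangle>0$, and $c$ is a $(\frac1{4d},0)$-consensus.

**Case 2: $\hat\mu>2\epsilon$.** Here $\mu\ge\epsilon$. Run Algorithm 1 afresh, with tolerance $\delta$, for the conditional distribution $\nu(\cdot\mid\mathcal N)$. Always show $x^*$. Use the bits and estimators of Section A.7, with $\chi y/\hat\mu$ in place of $y/q$.

By (11), the means of these estimators are $\mu/\hat\mu$ times the required moments. Those moments have norm at most $1$, and $|\mu/\hat\mu-1|\le\zeta/2$. Averages of $O(d^2/(\epsilon\zeta)^2)$ copies are therefore adequate, and the run costs $O(\log(1/\delta))$ labels.

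With probability at least $0.87$, its output is a $(\frac1{4d},\delta)$-consensus for $\nu(\cdot\mid\mathcal N)$. It is then a consensus for $\nu$, with tolerance $\delta$, at level $\epsilon/(4d)=1/(80d^2)$.

The total failure probability is at most $0.13+0.05+0.13<1/3$. □
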